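# Optimal Decay Rates for Batch Active Learning in Gaussian Process Regression using Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the predictive covariance of a Gaussian process with squared exponential kernel can decay when each query returns a noisy value and a noisy gradient. For their batch algorithm BALGPD, Yu, Zimmer and Nguyen-Tuong bounded the determinant, trace and maximum eigenvalue, averaged over $t$ rounds, by $O((\log t)^{d+1}/t)$. Recent information gain bounds improve this only by powers of $\log\log t$. We show that, on every convex body in $\mathbb R^d$, the optimal rate for the trace and the maximum eigenvalue is

$$\frac{\log t}{t}\quad(d=1),\qquad \frac{\log t\,\log\log t}{t}\quad(d=2),\qquad \frac{(\log t)^{d-1}}{t\,(\log\log t)^{d-2}}\quad(d\ge3).$$

BALGPD attains this rate once one point per batch is randomly perturbed. No scheme attains it without derivatives, and unperturbed BALGPD can miss it under any positive optimisation tolerance. We also find the optimal last-round rates for all three criteria.

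## 1 Introduction

Batch active learning chooses several inputs at a time for labelling, with the aim of learning a function from few measurements. In Gaussian process (GP) regression, a candidate batch can be scored by the determinant, trace or maximum eigenvalue of its predictive covariance matrix. These scores are known as D-, A- and E-optimality.

Yu, Zimmer and Nguyen-Tuong [1] studied this rule when gradients are observed along with function values, and named it *BALGPD*. Their main result (Theorem 2 in [1]) bounds each score, averaged over $t$ rounds, by $O((\log t)^{d+1}/t)$. Its proof discards the gradients and applies an information gain bound for function values. It therefore leaves open whether derivatives change the rate, and which rate is optimal.

We answer both questions. Write $m_t\asymp\log t/\log\log t$. Let $\psi_d(m)$ have order $1$ for $d=1$, order $\log m$ for $d=2$, and order $m^{d-2}$ for $d\ge3$. The table gives the rates for the largest trace or maximum eigenvalue over all batches.

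| Scheme | After round $t$ | Average over $t$ rounds |
|---|---|---|
| BALGPD [1] | $O((\log t)^{d+1}/t)$ | $O((\log t)^{d+1}/t)$ |
| BALGPD, combining [1] with [4, 5] | $O(m_t^d\log t/t)$ | $O(m_t^d\log t/t)$ |
| BALGPD (Theorem 1) | $O(m_t^d/t)$ | $O(m_t^d\log t/t)$ |
| **Perturbed BALGPD (Theorem 3)** | $O(\psi_d(m_t)/t)$ | $O(\psi_d(m_t)\log t/t)$ |
| Any scheme with derivatives (Theorem 4) | $\Omega(\psi_d(m_t)/t)$ | $\Omega(\psi_d(m_t)\log t/t)$ |
| Any scheme without derivatives (Theorem 4) | $\Omega(m_t^d/t)$ | $\Omega(m_t^d\log t/t)$ |

Our contributions are:

- We prove matching upper and lower bounds for all three criteria, for every fixed dimension, batch size and convex body. For $d\ge3$, the exponent $d+1$ in [1] becomes $d-1$.
- For unmodified BALGPD, we remove a factor $\log t$ from the last-round bound. For batches of at least two points, we remove all logarithms from the averaged determinant bound.
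- We show that, for the averaged trace and maximum eigenvalue of unmodified BALGPD, the exponent $d+1$ cannot be lowered if any fixed relative error is allowed in the batch optimisation.

Section 2 reviews earlier work and Section 3 describes the model and the algorithms. Section 4 states the results with proof sketches, Section 5 treats random exploration, and Section 6 concludes. Complete proofs are in the supplementary materials at the end.

## 2 Related Work

The analysis in [1] builds on the determinant bound of Zimmer et al. [2] and on the information gain bound $O((\log t)^{d+1})$ of Srinivas et al. [3]. Iwazaki [4] improved the latter to $O(m_t^d\log t)$. Janz et al. [5] proved that this order is sharp and that the maximum effective dimension has order $m_t^d$. Inserting their bound into [1] gives the best previous guarantee for BALGPD that we know of. These information gain results concern function values only.

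In nonparametric regression, Hall and Yatchew [6] showed that derivative data can reduce the dimension of the problem. Dai and Chien [7] obtained minimax $L^2$ rates with derivative data for functional ANOVA models of finite smoothness, under lattice and random designs. Shekhar and Javidi [8] studied the effect of noisy gradients on regret in Bayesian optimisation. The idea that derivatives can improve rates comes from this literature. Our question concerns the worst-case predictive covariance under sequential batch selection, up to the boundary of an arbitrary convex body.

We use several known techniques. The splitting into a low-rank part and a small remainder follows [3, 5]. Counting the steps needed to halve an error is familiar from Khachiyan's analysis of greedy optimal design [9]. Proposition 2 is a truncated form of Sobolev's integral representation, and its logarithm in dimension two is the one in the Brezis–Gallouet inequality [10]. Lower bounds from translated test functions appear in [11], with polynomial test functions in [4]. Re-querying a point for many steps before switching, which we use in Theorem 2, was proposed by Calandriello et al. [12] to save computation.

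## 3 Batch Active Learning in GP Regression

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $R$ be its diameter. The prior is $f\sim\mathcal{GP}(0,k)$, where

$$k(x,y)=\sigma_f^2\exp\big(-\tfrac12|\Lambda(x-y)|^2\big)$$

and $\Lambda$ is invertible. As in the theoretical part of [1], the hyperparameters are fixed. There are $n_0$ initial inputs in $\mathcal X$, and each round adds a batch in $\mathcal X^n$. Repeated inputs are allowed. The multiset of inputs after round $t$ is $\mathcal D_t$.

We define

$$m_t=\frac{\log(t+16)}{\log\log(t+16)},\qquad \psi_d(m)=1+\int_1^m u^{d-3}\,du .$$

Both are increasing, and $m_t\log m_t=(1+o(1))\log t$. Positive constants $c,C$, and the meaning of "large $t$", may depend on $\mathcal X,k,n_0,n$ and on the parameters $\sigma,\eta,\epsilon$ introduced below. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^2}$ are taken over $\mathcal X$.

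### 3.1 Gaussian Process Regression with Derivatives

A query at $x$ returns $f(x)$ and $\nabla f(x)$, with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate, where $\sigma>0$. Let $\tilde\Sigma_{p,t}(x_{1:n})$ be the posterior covariance of $f(x_1),\dots,f(x_n)$ after round $t$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. For $g\in\mathcal H$, put

$$e_g=g^2+|\nabla g|^2,\qquad Q_t(g)=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{x\in\mathcal D_t}e_g(x).$$

For a positive definite quadratic form $Q$ and a bounded linear functional $L$, put

$$v_Q(L)=\sup_{g\ne0}\frac{(Lg)^2}{Q(g)},\qquad v_t=v_{Q_t}.$$

Write $\delta_x$ for evaluation at $x$. If $O$ is the observation operator on $\mathcal H$, then $(I+\sigma^{-2}O^*O)^{-1}=I-O^*(OO^*+\sigma^2I)^{-1}O$. The usual formula for the posterior covariance is therefore equivalent to

$$\xi^\top\tilde\Sigma_{p,t}(x_{1:n})\,\xi=v_t\Big(\sum_i\xi_i\delta_{x_i}\Big),\qquad \xi\in\mathbb R^n. \tag{1}$$

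The largest predictive variance $V_t=\max_{x\in\mathcal X}v_t(\delta_x)$ is positive, nonincreasing in $t$, and at most $\sigma_f^2$. It satisfies $\|g\|_\infty^2\le V_tQ_t(g)$.

### 3.2 The Active Learning Algorithm

Let $\mathcal I$ be the determinant, trace or maximum eigenvalue. Set $\kappa=n$ for the determinant and $\kappa=1$ otherwise. We study

$$F_t=\max_{x_{1:n}\in\mathcal X^n}\mathcal I\big(\tilde\Sigma_{p,t}(x_{1:n})\big),\qquad \bar F_t=\frac1t\sum_{\tau=1}^tF_{\tau-1}.$$

Theorem 2 of [1] states that $\bar F_t=O((\log t)^{d+1}/t)$ for BALGPD.

For $\eta\in(0,1]$, call a batch in round $\tau$ *$\eta$-accurate* if its score is at least $\eta F_{\tau-1}$. An *$\eta$-accurate run of BALGPD* queries such a batch in every round. Exact maximisation is the case $\eta=1$. Our modification keeps this optimisation problem and moves at most one point of its solution.

> **Algorithm 1: Perturbed BALGPD**
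>
> **Input:** initial data, batch size $n$, accuracy $\eta\in(0,1]$, and $\epsilon\in(0,\frac12]$.
>
> For $\tau=1,2,\dots$:
>
> 1. Compute an $\eta$-accurate batch, by any measurable rule. Let $x_\tau$ be a point of the batch with the largest predictive variance.
> 2. Draw $Z_\tau$ uniformly from $\mathcal X$.
> 3. Independently, set $S_\tau=1$ with probability $\epsilon$, draw $S_\tau$ uniformly from $[0,1/m_\tau]$ with probability $\epsilon$, and set $S_\tau=0$ otherwise.
> 4. Replace $x_\tau$ by $x'_\tau=x_\tau+S_\tau(Z_\tau-x_\tau)$.
> 5. Query the batch and update the posterior.

Convexity ensures that $x_\tau'\in\mathcal X$. The algorithm does not need to know the number of rounds.

## 4 Theoretical Analysis

### 4.1 Information Gain

We bound the information gained while the variance stays within a constant factor. This is smaller than the information gained over a whole run.

**Proposition 1.** *Let $Q\ge\|\cdot\|_{\mathcal H}^2$ be a bounded quadratic form on $\mathcal H$. Let $L_1,\dots,L_s$ be bounded linear functionals, and put $Q^{(j)}=Q+\sum_{i\le j}L_i^2$. Let $K\ge1$ and $0<a\le K$, and let $E$ be a closed subspace of codimension at most $D\ge1$. Suppose that, for every $j$,*

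$$v_{Q^{(j-1)}}(L_j)\ge a,\qquad v_Q(L_j)\le Ka,\qquad (L_jg)^2\le\|g\|_{\mathcal H}^2/s\quad(g\in E).$$

*Then $s\le C_KD/a$, where $C_K$ depends only on $K$.*

*Proof (sketch).* The increase in the log-determinant lies between $s\log(1+a)$ and $D\log(1+Ksa/D)+1$. See Section B.1.

The next statement describes what gradients reveal. Let $Z$ and $U$ be independent and uniform on $\mathcal X$ and $[0,1]$ respectively. Define the local average

$$A_{x,h}\,g=\mathbb E\,g\big(x+h(Z-x)\big).$$

**Proposition 2.** *For all $x\in\mathcal X$, $h\in(0,1]$ and $g\in\mathcal H$,*

$$(A_{x,h}g)^2\le C\,\psi_d(1/h)\int_{\mathcal X}e_g, \tag{2}$$

$$\big(g(x)-A_{x,h}g\big)^2\le R^2h^2\,\mathbb E\big|\nabla g\big(x+hU(Z-x)\big)\big|^2. \tag{3}$$

*Proof (sketch).* Integrate the gradient along the segment from $x$ to $Z$. See Section B.1.

The two inequalities correspond to the two moves in Algorithm 1. Uniform queries determine local averages. A gradient query after a short move measures the remaining difference, with noise variance reduced by a factor of order $h^2$.

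### 4.2 Decay in Predictive Covariance Matrix

We begin with the unmodified algorithm.

**Theorem 1.** *For each of the three criteria, every $\eta$-accurate run of BALGPD satisfies*

$$V_t=O(m_t^d/t),\qquad F_t=O\big((m_t^d/t)^\kappa\big).$$

*Hence $\bar F_t=O(m_t^d\log t/t)$ if $\kappa=1$, and $\bar F_t=\Theta(1/t)$ if $\kappa\ge2$. The same holds when no derivatives are observed.*

*Proof (sketch).* Each batch contains a point whose variance is comparable to the largest one. By Proposition 1, halving the largest variance $V$ takes $O(m_t^d/V)$ rounds. See Section B.2.

Theorem 1 shows no benefit from derivatives. The following result explains why.

**Theorem 2.** *Let $\mathcal I$ be the trace or the maximum eigenvalue. For every $\mathcal X$, $n$ and $\eta<1$, there is an $\eta$-accurate run of BALGPD with*

$$\bar F_t=\Omega\big(m_t^{d+1}/t\big).$$

*Proof (sketch).* At an interior maximiser of the variance, $\nabla f(x)$ is uncorrelated with $f(x)$. Gradient observations there do not reduce the variance of $f(x)$, so the point stays nearly optimal for many rounds. A dimension count shows that this can happen $\Omega(m_t^{d+1})$ times. See Section B.3.

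The next two theorems are our main result. The perturbation removes this obstruction, and the resulting rate is optimal.

**Theorem 3.** *For each of the three criteria and all large $t$, Perturbed BALGPD satisfies*

$$V_t\le C\,\frac{\psi_d(m_t)}t,\qquad F_t\le C\Big(\frac{\psi_d(m_t)}t\Big)^{\kappa}$$

*with probability at least $1-\exp(-t^{1/5})$. Almost surely, $\bar F_t=O(\psi_d(m_t)\log t/t)$ if $\kappa=1$, and $\bar F_t=\Theta(1/t)$ if $\kappa\ge2$.*

*Proof (sketch).* By (2), averages at scale $1/m_t$ have variance $O(\psi_d(m_t)/t)$. If the largest variance $V$ is much greater than this, it comes from the difference between a value and its local average. Applying Proposition 1 to these differences, by means of (3), gives a halving time of $O(m_t^{d-2}/V)$. See Section B.4.

**Theorem 4.** *For all large $t$ and every multiset $\mathcal D_t$ of $n_0+nt$ points of $\mathcal X$, there is a batch $z_{1:n}\in\mathcal X^n$ with*

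$$\tilde\Sigma_{p,t}(z_{1:n})\succeq c\,\frac{\psi_d(m_t)}t\,I_n.$$

*Consequently, every exploration scheme has $F_t=\Omega((\psi_d(m_t)/t)^\kappa)$, and $\bar F_t=\Omega(\psi_d(m_t)\log t/t)$ if $\kappa=1$. When no derivatives are observed, these bounds hold with $m_t^d$ in place of $\psi_d(m_t)$.*

*Proof (sketch).* Insert translates of a polynomial with small Sobolev norm into (1), and choose their centres by averaging. See Section B.5.

Thus derivatives lower the best achievable worst-case variance by a factor of order $m_t$ for $d=1$, $m_t^2/\log m_t$ for $d=2$, and $m_t^2$ for $d\ge3$.

## 5 Comparison with Random Exploration

The experiments in [1] use random exploration as a baseline. Since Algorithm 1 makes some uniform queries, one may ask whether these alone account for its rate. In general they do so only in low dimension.

**Proposition 3.** *Suppose that all queries are independent and uniform on $\mathcal X$, and that derivatives are observed. If $d\le2$, then $V_t=O(\psi_d(m_t)/t)$ almost surely. If $d\ge3$ and $\mathcal X=[0,1]^d$, then $\mathbb EV_t=\Omega(m_t^{2d-4}/t)$.*

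*Proof (sketch).* For $d\le2$, the scale in (2) can be reduced to any fixed power of $1/m_t$ at constant cost. For $d\ge3$, use a polynomial concentrated at a corner. See Section B.6.

For $d\ge5$, random exploration of the cube with derivatives is therefore slower than active learning without them.

## 6 Discussion & Conclusion

We have determined the optimal decay rate of the predictive covariance with noisy gradients under D-, A- and E-optimality. A small change to BALGPD attains it while keeping the $n\times n$ selection criterion of [1].

The results are asymptotic and assume fixed hyperparameters. We have not optimised the constants or run experiments. Theorem 2 needs $\eta<1$ and differs from the averaged bound in Theorem 1 by a factor $\log\log t$. Whether unperturbed BALGPD with exact maximisation attains the optimal rate remains open.

## References

1. H. S. A. Yu, C. Zimmer, D. Nguyen-Tuong. Batch active learning in Gaussian process regression using derivatives. arXiv:2408.01861, 2024.
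2. C. Zimmer, M. Meister, D. Nguyen-Tuong. Safe active learning for time-series modeling with Gaussian processes. NeurIPS, 2018.
3. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory 58, 2012.
4. S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.
5. D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
6. P. Hall, A. Yatchew. Nonparametric estimation when data on derivatives are available. Ann. Statist. 35, 2007.
7. X. Dai, P. Chien. Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850, 2017.
8. S. Shekhar, T. Javidi. Significance of gradient information in Bayesian optimization. AISTATS, 2021.
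9. L. Khachiyan. Rounding of polytopes in the real number model of computation. Math. Oper. Res. 21, 1996.
10. H. Brezis, T. Gallouet. Nonlinear Schrödinger evolution equations. Nonlinear Anal. 4, 1980.
11. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
12. D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909, 2022.
13. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 2006.
14. D. R. Wilhelmsen. A Markov inequality in several dimensions. J. Approx. Theory 11, 1974.
15. E. Hille, G. Szegő, J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. Duke Math. J. 3, 1937.

# Supplementary Materials

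## A Details on the Kernel and the Criteria

### A.1 The Squared Exponential Kernel

Let $\Pi_M$ be the space of polynomials of total degree at most $M$, and let $w(x)=\sigma_fe^{-|\Lambda x|^2/2}$. We use three classical facts.

- **Basis [13].** The functions $w(x)(\Lambda x)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$.
- **Markov's inequality [14].** For $p\in\Pi_M$, we have $\|\nabla p\|_\infty\le CM^2\|p\|_\infty$.
- **Growth inequality.** For a ball $B\subset\mathbb R^d$ and a bounded set $B'\subset\mathbb C^d$, there is $\Gamma\ge1$ such that $\sup_{B'}|p|\le\Gamma^M\sup_B|p|$ for all $M$ and $p\in\Pi_M$. This is Bernstein's growth bound for an interval, applied in each coordinate of a cube inside $B$.

Define

$$N_t(g)=\|g\|_{\mathcal H}^2+t\int_{\mathcal X}e_g .$$

**Lemma 1.** *The following hold for large $t$.*

*(a) There is a closed subspace $E_t\subset\mathcal H$ of codimension at most $Cm_t^d$ on which $\|g\|_{C^2}^2\le t^{-3}\|g\|_{\mathcal H}^2$.*

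*(b) Every $g\in\mathcal H$ satisfies $\|g\|_{C^2}^2\le Cm_t^{2d+8}N_t(g)/t$.*

*(c) Every polynomial $p$ of degree at most $m_t/4$ satisfies $\|wp\|_{\mathcal H}^2\le t^{1/3}\|p\|_\infty^2$.*

*Proof.* (a) Let $M=\lceil4m_t\rceil$ and $E_t=(w\Pi_M)^\perp$. Expand $g\in E_t$ in the basis. On a fixed bounded complex neighbourhood of $\mathcal X$, Cauchy–Schwarz and the multinomial theorem show that its holomorphic extension satisfies

$$|g(z)|^2\le C\|g\|_{\mathcal H}^2\sum_{j>M}\frac{|\Lambda z|^{2j}}{j!}\le\frac{C^M}{M!}\|g\|_{\mathcal H}^2=t^{-4+o(1)}\|g\|_{\mathcal H}^2 .$$

Cauchy's estimates give the claim.

(b) First let $g\in w\Pi_M$. Since $w$ is smooth and positive, Markov's inequality gives $\|\nabla g\|_\infty\le CM^2\|g\|_\infty$ and $\|g\|_{C^2}\le CM^4\|g\|_\infty$. If $x$ maximises $|g|$, then $|g|\ge\|g\|_\infty/2$ on the set $x+cM^{-2}(\mathcal X-x)\subset\mathcal X$. Therefore $\|g\|_{C^2}^2\le CM^{2d+8}\int_{\mathcal X}g^2$.

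Split a general $g$ into its components in $w\Pi_M$ and $E_t$. By (a),

$$\|g\|_{C^2}^2\le CM^{2d+8}\Big(\int_{\mathcal X}g^2+t^{-3}\|g\|_{\mathcal H}^2\Big).$$

(c) Let $M=\lfloor m_t/4\rfloor$ and write $p(x)=\sum_\alpha p_\alpha(\Lambda x)^\alpha$. Parseval's identity on the complex unit torus and the growth inequality give $\sum p_\alpha^2\le C^M\|p\|_\infty^2$. Hence

$$\|wp\|_{\mathcal H}^2=\sum_\alpha\alpha!\,p_\alpha^2\le M!\,C^M\|p\|_\infty^2=t^{1/4+o(1)}\|p\|_\infty^2.\qquad\square$$

### A.2 The Three Optimality Criteria

**Lemma 2.** *For the trace and the maximum eigenvalue, $F_t=nV_t$. For the determinant, $0<F_t\le V_t^n$. In all three cases, an $\eta$-accurate batch in round $\tau$ contains a point $x$ with*

$$v_{\tau-1}(\delta_x)\ge c_0V_{\tau-1},\qquad c_0=\eta/(n+1)^2 .$$

*Proof.* The trace and the maximum eigenvalue are at most $n$ times the largest diagonal entry, with equality for a batch of identical points. This proves the claims for these two criteria.

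For the determinant, the upper bound is Hadamard's inequality. Positivity holds because evaluations at distinct points are linearly independent on $\mathcal H$.

The last claim follows from the usual maximal volume argument. Give $\mathcal H$ the inner product of $Q_{\tau-1}$, and let $u_1,\dots,u_n$ represent evaluation at the batch points. By (1), the score of the batch is their Gram determinant. Let $u$ represent evaluation at a maximiser of the variance, and write $u=\sum_i\xi_iu_i+u^\perp$ with $u^\perp$ orthogonal to every $u_i$. Let $\Delta_i\in(0,\|u_i\|]$ be the distance from $u_i$ to the span of the other batch vectors.

Replacing $u_i$ by $u$ multiplies the Gram determinant by $\xi_i^2+\|u^\perp\|^2/\Delta_i^2$. This factor is at most $1/\eta$. Therefore

$$V_{\tau-1}^{1/2}=\|u\|\le\sum_i|\xi_i|\|u_i\|+\|u^\perp\|\le(n+1)\eta^{-1/2}\max_i\|u_i\|.\qquad\square$$

## B Theoretical Analysis

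### B.1 Information Gain

*Proof of Proposition 1.* We may take $D$ to be an integer. Give $\mathcal H$ the inner product of $Q$, let $u_j$ represent $L_j$, and put $W=\sum_ju_j\otimes u_j$. The matrix determinant lemma gives

$$\log\det(I+W)=\sum_j\log\big(1+v_{Q^{(j-1)}}(L_j)\big)\ge s\log(1+a)\ge\frac{sa}{1+K}.$$

We have $\operatorname{tr}W\le Ksa$. The compression of $W$ to $E$ has trace

$$\sum_j\sup_{0\ne g\in E}\frac{(L_jg)^2}{Q(g)}\le1 .$$

By eigenvalue interlacing, the eigenvalues of $W$ after the largest $D$ sum to at most $1$. Applying concavity of the logarithm to the largest $D$ eigenvalues, we obtain

$$\log\det(I+W)\le D\log(1+Ksa/D)+1 .$$

Thus $y=sa/D$ satisfies $y/(1+K)\le\log(1+Ky)+1$, which bounds $y$ in terms of $K$. $\square$

*Proof of Proposition 2.* Inequality (3) follows by Cauchy–Schwarz from

$$A_{x,h}g-g(x)=h\,\mathbb E\big[\nabla g(x+hU(Z-x))\cdot(Z-x)\big].$$

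For (2), note that $x+s(Z-x)$ lies in $\mathcal X$ and has density at most $|\mathcal X|^{-1}s^{-d}\mathbf 1\{|y-x|\le sR\}$ at $y$. Integrating the derivative of $s\mapsto A_{x,s}g$ gives

$$|A_{x,1}g-A_{x,h}g|\le C\int_{\mathcal X}|\nabla g|\,G,\qquad G(y)=\int_h^1s^{-d}\mathbf 1\{|y-x|\le sR\}\,ds .$$

Moreover,

$$\int_{\mathbb R^d}G^2=C\iint_{h\le s\le u\le1}s^{-d}u^{-d}s^d\,ds\,du\le C\int_h^1u^{1-d}\,du\le C\psi_d(1/h).$$

Now apply Cauchy–Schwarz and the bound $(A_{x,1}g)^2\le|\mathcal X|^{-1}\int_{\mathcal X}g^2$. $\square$

### B.2 Decay under BALGPD

*Proof of Theorem 1.* Fix a large $t$. Partition the rounds into the intervals

$$J_\ell=\{1\le\tau\le t:\ 2^\ell V_t\le V_{\tau-1}<2^{\ell+1}V_t\},\qquad\ell\ge0. \tag{4}$$

Consider a nonempty $J_\ell$ with first element $r+1$. For $\tau\in J_\ell$, let $x_\tau$ be the point given by Lemma 2 and put $L_\tau=\sigma^{-1}\delta_{x_\tau}$. Then

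$$Q_r+\sum_{r<i<\tau}L_i^2\le Q_{\tau-1},\qquad v_{\tau-1}(L_\tau)\ge a:=\frac{c_02^\ell V_t}{\sigma^2},\qquad v_r(L_\tau)\le\frac{2a}{c_0}.$$

Also $a\le\sigma_f^2/\sigma^2$, and $(L_\tau g)^2\le\|g\|_{\mathcal H}^2/t$ on $E_t$. Proposition 1, with $Q=Q_r$ and $E=E_t$, gives $|J_\ell|\le Cm_t^d/(2^\ell V_t)$. Summing over $\ell$ yields $t\le Cm_t^d/V_t$.

The bound on $F_t$ follows from Lemma 2, and the upper bounds on $\bar F_t$ follow by summation. For $\kappa\ge2$, the series $\sum_\tau(m_\tau^d/\tau)^\kappa$ converges, while $\bar F_t\ge F_0/t$. The argument is unchanged if $e_g$ is replaced by $g^2$ in $Q_t$. $\square$

### B.3 A Slow Run of BALGPD

**Lemma 3.** *There is $c_1>0$ with the following property. For large $M$ and every set $Y\subset\mathcal X$ of at most $c_1M^d$ points, some $p\in\Pi_{3M}$ satisfies*

$$\|p\|_\infty=1,\qquad e_p=0\ \text{ on }Y,\qquad e_p\le\exp(-c_1M)\ \text{ on }\partial\mathcal X .$$

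*Proof.* Choose a ball $B(x_0,2\varrho)\subset\mathcal X$. Put $B=B(x_0,\varrho)$ and $b(x)=1-|x-x_0|^2/R^2$. Then $b\ge b_1:=1-\varrho^2/R^2$ on $B$, and $0\le b\le b_2:=1-4\varrho^2/R^2$ on $\partial\mathcal X$. Let $\Gamma$ be the constant in the growth inequality for $B$ and $\mathcal X$. Fix $\beta\in(0,1)$ with $\Gamma^\beta b_2<b_1$.

For small $c_1$, we have $(d+1)|Y|<\dim\Pi_{\lfloor\beta M\rfloor}$. So some nonzero $q\in\Pi_{\lfloor\beta M\rfloor}$ vanishes on $Y$ together with its gradient. Scale $q$ so that $p=qb^M$ has $\|p\|_\infty=1$. Then $\sup_B|q|\le b_1^{-M}$, and hence $\|q\|_\infty\le(\Gamma^\beta/b_1)^M$. By Markov's inequality for $q$,

$$|p|+|\nabla p|\le CM^2(\Gamma^\beta b_2/b_1)^M\quad\text{on }\partial\mathcal X .$$

Decreasing $c_1$ if necessary completes the proof. $\square$

*Proof of Theorem 2.* The run consists of blocks of rounds. A block starting in round $r+1$ chooses $x$ with $v_r(\delta_x)=V_r$. It queries $(x,\dots,x)$ in rounds $r+1,\dots,s$, where $s$ is the first round with $v_s(\delta_x)<\eta V_r$. Each block is finite, because $v_\tau(\delta_x)\le\sigma^2/(n(\tau-r))$ within it. Each of its batches has score at least $n\eta V_r\ge\eta F_{\tau-1}$, so the run is $\eta$-accurate. Call a block *interior* if $x\notin\partial\mathcal X$.

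*Step 1: each interior block contributes a constant.* At an interior maximiser,

$$0=\nabla_xv_r(\delta_x)=2\operatorname{Cov}_r\big(f(x),\nabla f(x)\big),$$

where $\operatorname{Cov}_r$ is the posterior covariance after round $r$. Thus $f(x)$ and $\nabla f(x)$ are independent under this posterior. They stay independent under further observations at $x$, since the noise coordinates are independent. Within the block we therefore have

$$\frac1{v_\tau(\delta_x)}=\frac1{v_{\tau-1}(\delta_x)}+\frac n{\sigma^2}.$$

It follows that

$$\sum_{\tau=r+1}^sF_{\tau-1}\ge\sigma^2\sum_{\tau=r+1}^s\log\Big(1+\frac{n\,v_{\tau-1}(\delta_x)}{\sigma^2}\Big)=\sigma^2\log\frac{v_r(\delta_x)}{v_s(\delta_x)}\ge\sigma^2\log\frac1\eta. \tag{5}$$

*Step 2: there are many interior blocks.* Fix a large $t$. Put $m=m_t$, $M=\lfloor m/12\rfloor$ and $t_j=\lfloor t\,m^{-j(d+5)}\rfloor$ for $j\ge0$. At least $c\log t/\log m\ge c'm$ indices satisfy $t_j\ge\sqrt t$. We claim that, for each such index, more than $c_1M^d$ distinct interior points are queried in the window of rounds $(t_{j+1},t_j]$.

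Suppose not. Apply Lemma 3 to these points and let $g=wp$. Then $\|g\|_\infty\ge c$, and $e_g\le Cm^4$ on $\mathcal X$ by Markov's inequality. Interior queries in the window contribute nothing to $Q_{t_j}(g)$. Lemma 1(c) and the boundary estimate give

$$Q_{t_j}(g)\le t^{1/3}+Cm^4(n_0+nt_{j+1})+Ct_j\exp(-c_1M)\le Ct_j\,m^{-d-1}.$$

Hence $V_{t_j}\ge cm^{d+1}/t_j$. For large $t$ this contradicts the bound $V_{t_j}\le Cm^d/t_j$ of Theorem 1, which proves the claim.

Each window thus contains at least $c_1M^d-2$ complete interior blocks. The windows are disjoint, so (5) gives $t\bar F_t\ge cm^{d+1}$. $\square$

### B.4 Decay under Perturbed BALGPD

Let $\nu_\tau$ be the conditional law of $x'_\tau$ given everything before the draw of $(Z_\tau,S_\tau)$.

**Lemma 4.** *There is a deterministic sequence $\rho_t\to0$ with the following property. For large $t$, with probability at least $1-\exp(-t^{1/5})$,*

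$$\Big|\sum_{r<\tau\le s}\Big(e_g(x_\tau')-\int e_g\,d\nu_\tau\Big)\Big|\le\rho_tN_t(g) \tag{6}$$

*holds simultaneously for all $0\le r\le s\le t$ and all $g\in\mathcal H$.*

*Proof.* Partition $\mathcal X$ into $O(t^{1/4})$ Borel cells of diameter at most $t^{-1/(4d)}$. For each cell $B$, the partial sums of $\mathbf 1\{x'_\tau\in B\}-\nu_\tau(B)$ form a martingale with increments bounded by $1$. By Azuma's inequality and a union bound, all these partial sums up to time $t$ have absolute value at most $t^{5/8}$, except with probability at most

$$Ct^{5/4}\exp(-t^{1/4}/2)\le\exp(-t^{1/5}).$$

The supremum and the Lipschitz constant of $e_g$ on $\mathcal X$ are at most $C\|g\|_{C^2}^2$. Replacing $e_g$ by one of its values on each cell bounds the left side of (6) by

$$C\big(t^{1-1/(4d)}+t^{7/8}\big)\|g\|_{C^2}^2 .$$

By Lemma 1(b), we may take $\rho_t=Ct^{-1/(8d)}m_t^{2d+8}$. $\square$

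*Proof of Theorem 3.* Fix a large $t$, write $m=m_t$, and assume (6). The rest of the argument is deterministic.

*Step 1: local averages are well determined.* Each $\nu_\tau$ dominates $\epsilon$ times the uniform law. So, for $t/2\le s\le t$,

$$Q_s(g)\ge\|g\|_{\mathcal H}^2+\frac{\epsilon t}{2\sigma^2|\mathcal X|}\int_{\mathcal X}e_g-\frac{\rho_t}{\sigma^2}N_t(g)\ge cN_t(g). \tag{7}$$

Together with Lemma 1(b), this gives the preliminary bound

$$V_s\le Cm^{2d+8}/t. \tag{8}$$

Let $J$ be the set of rounds $\tau$ with $t/2+1\le\tau\le t$, and put $A_\tau=A_{x_\tau,1/m_\tau}$. By (2) and (7), there is a constant $C_1$ such that

$$v_{\tau-1}(A_\tau)\le C_1\psi_d(m)/t\qquad(\tau\in J).$$

If $V_t\le4C_1\psi_d(m)/(c_0t)$, the bound on $V_t$ is proved. Assume otherwise, so that $v_{\tau-1}(A_\tau)\le c_0V_{\tau-1}/4$ for all $\tau\in J$.

*Step 2: the remaining differences have large variance.* Define

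$$L_\tau=m\,(\delta_{x_\tau}-A_\tau).$$

Lemma 2 and the triangle inequality for the norm $\sqrt{v_{\tau-1}(\cdot)}$ give the first of the following bounds. The second holds because $A_\tau$ is an average over $\mathcal X$:

$$v_{\tau-1}(L_\tau)\ge\tfrac14c_0m^2V_{\tau-1},\qquad|L_\tau g|\le2m\|g\|_\infty. \tag{9}$$

*Step 3: the gradients measure these differences.* For $\tau\in J$ we have $m/m_\tau\le C$. By (3) and the law of $S_\tau$,

$$(L_\tau g)^2\le\frac{R^2m^2}{\epsilon\,m_\tau^2}\int e_g\,d\nu_\tau\le C\int e_g\,d\nu_\tau .$$

For $t/2\le r<\tau\le t$, inequalities (6) and (7) now yield

$$Q_r(g)+\sum_{r<i<\tau}(L_ig)^2\le Q_r(g)+C\sum_{r<i<\tau}e_g(x'_i)+C\rho_tN_t(g)\le C_2Q_{\tau-1}(g), \tag{10}$$

for a constant $C_2\ge1$.

*Step 4: counting rounds.* Take $J_\ell$ from (4), and suppose that $J\cap J_\ell$ is nonempty with first element $r+1$. We apply Proposition 1 to the functionals $L_\tau$ with $\tau\in J\cap J_\ell$, taking

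$$Q=Q_r,\qquad E=E_t,\qquad a=\frac{c_0m^22^\ell V_t}{4C_2},\qquad K=\frac{8C_2}{c_0}.$$

Its hypotheses hold for the following reasons.

- The lower bound $a$ on the successive variances follows from (9) and (10).
- By (9), $v_r(L_\tau)\le4m^2V_r\le Ka$.
- By (8), $a\le m^2V_r\le1$ for large $t$.
- On $E_t$, we have $(L_\tau g)^2\le4m^2t^{-3}\|g\|_{\mathcal H}^2\le\|g\|_{\mathcal H}^2/t$.

Therefore $|J\cap J_\ell|\le Cm^{d-2}/(2^\ell V_t)$. Summing over $\ell$ and using $|J|\ge t/2-1$, we obtain

$$V_t\le Cm^{d-2}/t\le C\psi_d(m)/t .$$

Lemma 2 gives the bound on $F_t$. By the Borel–Cantelli lemma, almost surely it holds for all large $t$. The statements about $\bar F_t$ follow by summation, as in Theorem 1. $\square$

### B.5 The Lower Bound for All Schemes

*Proof of Theorem 4.* Put $M=\lfloor m_t/(16d)\rfloor$ and $a_j=(1+|j|^2)^{-1}$. Define

$$T(\theta)=\sum_{j\in\{-M,\dots,M\}^d}a_j\exp(2\mathrm i\,j\cdot\theta)=\sum_ja_j\prod_{l=1}^d\cos(2j_l\theta_l),\qquad\Psi=T(0)\asymp\psi_d(m_t).$$

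Each $\cos(2j_l\theta_l)$ is a polynomial of degree $2|j_l|$ in $\sin\theta_l$. Hence

$$P(2R\sin\theta_1,\dots,2R\sin\theta_d)=T(\theta)/\Psi$$

defines a polynomial $P$ of degree at most $m_t/8$. It satisfies $P(0)=1$ and $|P|\le1$ on $[-R,R]^d$. This cube corresponds to $|\theta_l|\le\pi/6$, where the change of variables is bi-Lipschitz. By Parseval's identity,

$$\int_{[-R,R]^d}e_P\le\frac C{\Psi^2}\sum_ja_j^2(1+|j|^2)=\frac C\Psi. \tag{11}$$

Fix pairwise disjoint closed balls $B_1,\dots,B_n\subset\mathcal X$, independent of $t$. Since $\mathcal X-\mathcal X\subset[-R,R]^d$, inequality (11) gives

$$\int_{B_i}\sum_{x\in\mathcal D_t}e_P(x-z)\,dz\le Ct/\Psi .$$

We can therefore choose $z_i\in B_i$ with $\sum_{x\in\mathcal D_t}e_P(x-z_i)\le Ct/\Psi$. Let

$$g_i(x)=P(x-z_i)\,\frac{w(x)}{w(z_i)}\prod_{l\ne i}\frac{|x-z_l|^2}{|z_i-z_l|^2}.$$

Then $g_i(z_i)=1$, and $g_i(z_l)=0$ for $l\ne i$. The factor multiplying $P(x-z_i)$ has $C^1$ norm at most $C$ on $\mathcal X$, so $e_{g_i}(x)\le Ce_P(x-z_i)$. For large $t$, the function $g_i/w$ is a polynomial of degree at most $m_t/4$, bounded by $C$ on $\mathcal X$. Lemma 1(c) gives

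$$Q_t(g_i)\le Ct^{1/3}+Ct/\Psi\le Ct/\Psi .$$

For a nonzero $\xi\in\mathbb R^n$, the function $g=\sum_i\xi_ig_i$ satisfies $\sum_i\xi_ig(z_i)=|\xi|^2$ and $Q_t(g)\le C|\xi|^2t/\Psi$. By (1),

$$\xi^\top\tilde\Sigma_{p,t}(z_{1:n})\,\xi\ge c|\xi|^2\Psi/t .$$

This proves the matrix inequality and the bound on $F_t$. The bound on $\bar F_t$ follows by summing over $\sqrt t\le\tau<t$, where $\psi_d(m_\tau)\asymp\psi_d(m_t)$.

Without derivatives, $Q_t$ contains $g^2$ in place of $e_g$. Take $a_j=1$. Then $\Psi\asymp m_t^d$ and $\int_{[-R,R]^d}P^2\le C/\Psi$, and the same argument applies. $\square$

### B.6 Random Exploration

*Proof of Proposition 3.* Let $d\le2$, and let $x'_\tau$ be the first point of batch $\tau$. The proofs of Lemma 4 and (7) apply with $\nu_\tau$ uniform. So, almost surely, $Q_t\ge cN_t$ for all large $t$. Take $h=m_t^{-d-4}$. Since $d\le2$, we have $\psi_d(1/h)\le C\psi_d(m_t)$. Proposition 2 and Lemma 1(b) give

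$$\|g\|_\infty^2\le C\psi_d(1/h)\int_{\mathcal X}e_g+Ch^2\|g\|_{C^2}^2\le C\psi_d(m_t)N_t(g)/t,$$

which proves the first claim.

Now let $d\ge3$ and $\mathcal X=[0,1]^d$. Put $M=\lfloor m_t/(4d)\rfloor$, and define a polynomial $q$ of degree $M-1$ by

$$q(\sin^2\theta)=\frac{\sin^2(M\theta)}{M^2\sin^2\theta}.$$

Then $q(0)=1$ and $0\le q(u)\le\min\{1,1/(M^2u)\}$ on $(0,1]$, so $\int_0^1q^2\le2M^{-2}$. The $L^2$ Markov inequality [15] states that $\int_0^1(q')^2\le CM^4\int_0^1q^2$ for every polynomial of degree at most $M$.

Thus $g(x)=w(x)\prod_lq(x_l)$ satisfies $g(0)=\sigma_f$ and $\int_{\mathcal X}e_g\le CM^{4-2d}$. The initial data contribute at most $C\|g\|_{\mathcal H}^2$ to $Q_t(g)$. By Lemma 1(c),

$$\mathbb E\,Q_t(g)\le Ct^{1/3}+CtM^{4-2d}\le Ct\,m_t^{4-2d}.$$

Finally, $V_t\ge\sigma_f^2/Q_t(g)$, and Jensen's inequality gives $\mathbb EV_t\ge c\,m_t^{2d-4}/t$. $\square$
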